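# Policy Evaluation in Continuous MDPs at the Known-Dynamics Minimax Risk with Least Favorable Temporal Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy evaluation in discounted Markov decision processes (MDPs) from single off-policy transitions, assuming that the value function lies in a ball of a reproducing kernel Hilbert space (RKHS). We determine the minimax risk for every bounded kernel, every sampling distribution, and every convex family of transition laws, including the family of all laws. Up to a factor depending only on a signal-to-noise ratio, it equals the minimax risk when the transition law is revealed. For scalar targets and continuous kernels on compact spaces sampled with full support, the factor is at most $5/4+o(1)$. Thus the double sampling problem has almost no minimax cost over convex families. Without convexity its cost can be unbounded. The finite-sample bound is attained in one pass by a method we call Least Favorable Temporal Difference (LFTD) learning. It needs neither Bellman completeness nor a model of density ratios, and the size of its kernel dictionary is bounded by a log-determinant.

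## I. Markov Decision Processes

An agent follows a fixed policy $\pi$ in an MDP with state space $\mathcal X$. From state $x$ it collects a reward $r$, with bounded mean $\bar r(x)$, and moves to $y\sim P(\cdot\mid x)$. For a discount $\gamma\in(0,1)$, the value function $V^\pi=\sum_{t\ge0}\gamma^tP^t\bar r$ is the bounded solution of Bellman's equation
$$A_PV^\pi=\bar r,\qquad A_Pf:=f-\gamma Pf. \tag{1}$$
We observe $n$ independent transitions $(x_t,r_t,y_t)$ with $x_t\sim\mu$, where $\mu$ need not be related to $P$. Action-value functions are covered by letting $x$ be a state-action pair.

Koppel, Warnell, Stump, Stone and Ribeiro [1] sought a streaming method that solves (1) with a small kernel dictionary when $V^\pi$ belongs to an RKHS. We ask how accurately any method can solve this problem, and whether a parsimonious streaming method can reach that accuracy.

**Challenges.** If $P$ is known, (1) is a linear inverse problem with a noisy right-hand side, whose minimax theory is classical [2], [3]. If $P$ is unknown, an unbiased gradient of the squared Bellman residual requires two successors of the same state [4], and continuous states are not revisited. This *double sampling* obstacle is information-theoretic in general [5]–[7].

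The usual remedy is to assume that conditional expectations or occupancy ratios lie in a second known class [8]–[10]. The method of [1] avoids a second class by tracking the residual with one scalar, but this does not suffice (Remark 1).

**Contributions.** Our main result is that the obstacle disappears whenever the admissible transition laws form a *convex* set $\mathcal P$.

- One explicit modulus determines the minimax risk at every sample size, whether or not $P$ is revealed (Theorem 1). This holds both for policy values and for the whole value function.
- Under compactness and full support, as assumed in [1], the modulus is attained with leading constant one. For scalar targets, not knowing $P$ then costs a factor of at most $5/4+o(1)$ (Theorem 2).
- Convexity cannot be dropped (Proposition 1).
- The finite-sample bound is attained in one pass with a sparse dictionary (Corollary 1).

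Optimal rates were known for on-policy kernel methods [11] and for smoothness classes with bounded transition densities [12]. In instrumental regression, known-operator rates are attainable under link conditions [13], and a modulus characterizes kernel functional estimation without dynamics [14]. Under realizability alone, [7], [15] give bounds through strengthened concentrability coefficients. The closest estimator is that of Li and Jiang [16]. They reweight rewards by moment matching in finite-horizon problems and bound the error in terms of the learned weights. To our knowledge, no earlier result identifies the minimax risk for a general kernel and a general convex family of dynamics.

Several ingredients are borrowed. Splitting the error into an imbalance and a martingale follows [16], [17]. Our choice of weights is an approachability strategy in the sense of Blackwell [18], analyzed by regularized dual averaging [19]. Least-norm elements of convex uncertainty sets appear in robust matched filtering [20]. Sampling by squared distance comes from [21], and related bounds on dictionary size appear in [22], [23].

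## II. Policy Evaluation

Let $\mathcal H$ be an RKHS on $\mathcal X$ with kernel $\kappa$ and norm $\|\cdot\|$, and write $\kappa_x=\kappa(x,\cdot)$. Throughout, $X$ bounds $\|\kappa_x\|$, $R$ bounds $\|V^\pi\|$, and $\sigma^2$ bounds the variance of the temporal difference. Section IV states these conditions formally.

A *target* is a Hilbert–Schmidt operator $T$ from $\mathcal H$ to a separable Hilbert space $(\mathcal K,|\cdot|)$, and the task is to estimate $TV^\pi$. For a distribution $\nu$, the scalar target $Tf=\int f\,d\nu$ is a policy value. The inclusion $T:\mathcal H\to L^2(\nu)$ asks for the whole function.

We identify an operator $U:\mathcal H\to\mathcal K$ with the $\mathcal K$-valued function $U(x)=U\kappa_x$, so that $A_PU$ is defined. The rank-one operator $e\otimes f$ is the function $f(\cdot)e$. We write $\|U\|_1$ and $\|U\|_2$ for the nuclear and Hilbert–Schmidt norms, $\langle U,T\rangle=\operatorname{tr}(U^*T)$, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu;\mathcal K)$.

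Put $a=n/\sigma^2$ and define the modulus
$$\rho_n^2=\sup_{P\in\mathcal P}\sup_U\Big\{2\langle U,T\rangle-\frac{\|U\|_1^2}{R^2}-a\|A_PU\|_\mu^2\Big\}
=\sup_{P\in\mathcal P}\sup_{U\ne0}\frac{\langle U,T\rangle^2}{\|U\|_1^2/R^2+a\|A_PU\|_\mu^2}. \tag{2}$$
The two forms agree by optimizing the scale of $U$. By continuity, finite-rank $U$ suffice. For a scalar target, $U$ is simply an element of $\mathcal H$, and (2) is a form of Donoho's modulus [2] for the hardest *known* law in $\mathcal P$.

## III. Functional Least Favorable Temporal Differences

With $P$ known, one would maximize (2) over $U$ and weight each reward by $aA_PU(x_t)$. We make no attempt to estimate $A_PU$. Instead we use the *least favorable residual* $w_U$, the element of least norm in the $L^2$-closure of the convex set $\{A_PU:P\in\mathcal P\}$. The projection theorem gives
$$\|w_U\|_\mu=\inf_{P\in\mathcal P}\|A_PU\|_\mu,\qquad \langle w_U,A_PU\rangle_\mu\ge\|w_U\|_\mu^2\quad\text{for all }P\in\mathcal P. \tag{3}$$
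Thus $w_U$ is correlated with the true residual, whatever the true law is. This is our only use of convexity.

Three cases are explicit.

- If $\mathcal P=\{P\}$, then $w_U=A_PU$, as in residual gradient methods.
- If $\mathcal P$ consists of the laws that leave $\mu$ invariant, then $\|A_PU\|_\mu\ge(1-\gamma)\|U\|_\mu$, with equality at the identity. Hence $w_U=(1-\gamma)U$, as in ordinary temporal difference learning.
- If $\mathcal P=\mathcal P_{\rm all}$ contains every law, then $w_U(x)$ is $U(x)$ minus its projection onto $\gamma\,\overline{\rm conv}\,U(\mathcal X)$. This does not involve $\mu$. For scalar $U$,
$$w_U=(U-\gamma\sup U)_+-(\gamma\inf U-U)_+. \tag{4}$$

### A. Sparse Unbiased Subspace Projections

Storing every $\kappa_{x_t}$ and $\kappa_{y_t}$ would take memory linear in $n$. We compress them without introducing bias.

Given a dictionary $D$ of states and a new state $v$, write $\kappa_v=g+g^\perp$, where $g$ is the projection onto $\operatorname{span}\{\kappa_u:u\in D\}$. Put $p=\|g^\perp\|^2/X^2$ and set
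$$\tilde\kappa_v=\begin{cases}g+g^\perp/p&\text{with probability }p,\text{ in which case }v\text{ joins }D,\\ g&\text{otherwise.}\end{cases} \tag{5}$$

**Algorithm 1 (LFTD).** Set $b=12X^2a$, $S_0=0$ and $D=\emptyset$. For $t=1,\dots,n$:

1. Compute $U_t=\arg\max_U\big\{2\langle U,tT-S_{t-1}\rangle-t\|U\|_1^2/R^2-b\|U\|_2^2\big\}$.
2. Set the weight $z_t=a\,w_{U_t}(x_t)$.
3. Apply (5) to $x_t$ and then to $y_t$, and put $\tilde\psi_t=\tilde\kappa_{x_t}-\gamma\tilde\kappa_{y_t}$.
4. Update $S_t=S_{t-1}+z_t\otimes\tilde\psi_t$.

Return $\hat\theta=\frac1n\sum_tz_tr_t$, accumulated during the pass.

Step 1 has a closed form (Appendix A). For a scalar target $Tf=\langle\ell,f\rangle$ and $\alpha_t=(b+t/R^2)^{-1}$, it reads $U_1=\alpha_1\ell$ and
$$U_{t+1}=(1-\alpha_{t+1}/R^2)U_t-\alpha_{t+1}(\gamma\tilde\kappa_{y_t}-\tilde\kappa_{x_t})z_t+\alpha_{t+1}\ell .$$

**Remark 1** (Scalar tracking). This recursion resembles that of [1], where the scalar multiplier is an average of past temporal differences with rate $\beta_t$. Such an average loses the dependence on the current state.

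For example, let $x,y$ be independent uniform signs, $r=x$, and $\kappa(x,x')=xx'$. With regularizer $\lambda>0$, the objective of [1] is minimized by $x/(1+\lambda)$. Its iterates $\vartheta_tx$, with step size $\alpha_t$ and compression error at most $\alpha_t^2$, satisfy
$$\mathbb E\vartheta_{t+1}=\big(1-\alpha_t\lambda-\alpha_t\beta_t(1+\gamma^2)\big)\mathbb E\vartheta_t+O\big(\alpha_t(\alpha_t+\beta_t)\big).$$
Hence $\mathbb E\vartheta_t\to0$ under the prescribed diminishing steps. The convergence proof in [1] applies a Lipschitz bound on the mean temporal difference across two different states. We do not use the results of [1].

## IV. Convergence Analysis

### A. Technical Assumptions and Definitions

**Assumption 1.** $\mathcal X$ is a standard Borel space, $\kappa$ is measurable, $\mathcal H$ is separable, and $\kappa(x,x)\le X^2$.

**Assumption 2.** The transitions are i.i.d. with $x_t\sim\mu$, and $\|V^\pi\|\le R$. The temporal difference $\delta=r+\gamma V^\pi(y)-V^\pi(x)$ satisfies $\mathbb E[\delta^2\mid x]\le\sigma^2$.

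**Assumption 3.** $P$ belongs to a convex set $\mathcal P$ of transition laws.

Given $\kappa,\mu,\gamma,R,\sigma$ and $T$, define
$$\mathcal E_n=\mathcal E_n(\mathcal P)=\inf_{\hat\theta}\,\sup\,\mathbb E|\hat\theta-TV^\pi|^2,\qquad \mathcal E_n^\circ=\sup_{P\in\mathcal P}\mathcal E_n(\{P\}).$$
The first supremum runs over all processes with $P\in\mathcal P$ that satisfy Assumption 2. In $\mathcal E_n^\circ$ the estimator is told $P$, so it can draw as many successors as it likes. Let $\chi=RX/\sigma$.

**Theorem 1.** *Under Assumptions 1–3, for every target and every $n\ge1$,*
$$\frac{\rho_n^2}{10(1+\chi^2)}\le\mathcal E_n^\circ\le\mathcal E_n\le(3+16\chi^2)\rho_n^2 .$$
*Algorithm 1 attains the upper bound.*

The proof is in Appendix C. The constants involve neither the horizon, nor the dimension, nor the size of $\mathcal P$.

Some dependence on $\chi$ is unavoidable at finite $n$. Let $\gamma=1/2$, let $P$ be the identity, and let $\mathcal H$ be spanned by a unit-norm indicator of a set of mass $1/n$, with $n\ge2$. For its coefficient, $\rho_n^2\le4\sigma^2$. Yet the sample misses the set with probability at least $1/4$, so $\mathcal E_n\ge R^2/4$. The dependence on $\chi$ vanishes asymptotically under the next condition.

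**Assumption 4.** $\mathcal X$ is a compact metric space, $\kappa$ is continuous, and $\mu$ has full support.

**Theorem 2.** *Under Assumptions 1–4, there is a sequence $\epsilon_n\to0$, independent of $\mathcal P$ and $T$, such that*
$$\mathcal E_n\le(1+\epsilon_n)\rho_n^2 .$$
*For scalar targets, also $\mathcal E_n^\circ\ge(4/5-\epsilon_n)\rho_n^2$, and hence*
$$\mathcal E_n^\circ\le\mathcal E_n\le\big(\tfrac54+o(1)\big)\mathcal E_n^\circ .$$

The estimator (Appendix D) combines a pilot estimate with weights learned by Algorithm 1 on a small part of the sample.

**Remark 2** (Almost sure convergence). The pilot in Appendix D consistently estimates the projection of $V^\pi$ onto any finite span of kernel sections. Take nested spans with dense union, with projectors $\Pi_j$. Use successive blocks long enough that $\mathbb E\|\hat V_j-\Pi_jV^\pi\|^2\le2^{-j}$. Then $\hat V_j\to V^\pi$ in $\mathcal H$ with probability one. This is the convergence sought in [1], without regularization bias.

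The next result shows that Assumption 3 cannot be removed.

**Proposition 1.** *There are a one-dimensional RKHS and a nonconvex family $\mathcal P$, with $\chi=1/2$, for which $\mathcal E_n^\circ\le448/n$ and $\mathcal E_n=1$ for every $n$.*

Finally, the dictionary is small.

**Corollary 1.** *Let $M_n$ be the final dictionary size in Algorithm 1, and let $K$ be the Gram matrix of $x_1,y_1,\dots,x_n,y_n$. Given the data, with probability at least $1-\varepsilon$,*
$$M_n\le\log_2\det(I+2K/X^2)+\log_2(1/\varepsilon).$$

Both results are proved in Appendix E.

## V. Examples

Theorem 1 reduces sample complexity to the calculation of (2).

**Coverage.** Let $Tf=(1-\gamma)\int f\,d\nu$ and $d_P=(1-\gamma)\sum_t\gamma^t\nu P^t$, so that $Tf=\int A_Pf\,\mathrm dd_P$. If $\|\mathrm dd_P/\mathrm d\mu\|_\mu^2\le C$ throughout a convex family, then $\rho_n^2\le C\sigma^2/n$. LFTD therefore has risk at most $(3\sigma^2+16R^2X^2)C/n$. For general families, realizability and coverage are insufficient [6], [7].

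**Arbitrary dynamics.** By (4), the risk over $\mathcal P_{\rm all}$ is determined by the shape of RKHS functions near their extrema.

**Corollary 2.** *Let $\mathcal P=\mathcal P_{\rm all}$, let $\mu$ be uniform, and set $R=\sigma=1$, $H=(1-\gamma)^{-1}\ge2$ and $n\ge2$. For any distribution $\nu$, let the target be either $\int V^\pi d\nu$ or $V^\pi\in L^2(\nu)$.*

*(i) For the Sobolev space of order $s+d/2$ on the $d$-torus, with $s>0$ and $s\ne2$,*
$$\mathcal E_n\asymp\min\Big\{1,\ \big(H^{2+d/\min(s,2)}/n\big)^{2s/(2s+d)}\Big\},\qquad \mathbb EM_n\lesssim n^{d/(2s+d)}\log n .$$

*(ii) For the Gaussian kernel $e^{-|x-x'|^2/2}$ on $[0,1]^d$,*
$$\min\{1,H^{2+d}/n\}\lesssim\mathcal E_n\lesssim H^{2+d}(\log n)^{2d}/n,\qquad \mathbb EM_n\lesssim(\log n)^{d+1}.$$

*The constants depend only on $s$ and $d$.*

The proof is in Appendix F. In case (i), even the average value under the sampling distribution is as hard to estimate as the value at a single state.

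## VI. Conclusion

Over a convex family of transition laws, kernel policy evaluation from single transitions is essentially as hard as the hardest known-dynamics problem in the family. Least favorable residuals attain this risk in one pass with a sparse dictionary.

Our guarantees concern independent samples and dictionary size. Evaluating $w_U$ may require global optimization of a kernel expansion, so we do not claim polynomial running time in high dimension. The dictionary bound applies to Algorithm 1, and not to the refinement used for Theorem 2.

## Appendix

### A. Kernel Parameterization

The operator $S_t$ has the form $\sum_{v\in D}c_v\otimes\kappa_v$ with $c_v\in\mathcal K$. Let $\lambda_i$ be the singular values of $tT-S_{t-1}$. By von Neumann's trace inequality, $U_t$ has the same singular vectors. Its singular values are $(\lambda_i-\tau)_+/b$, where $\tau\ge0$ solves
$$bR^2\tau=t\sum_i(\lambda_i-\tau)_+ .$$

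If $\dim\mathcal K=k$, the algorithm stores $M_n$ states and $O((M_n+k)^2)$ numbers, besides the description of $T$. For a target of infinite rank, one may discard the singular values of $T$ below $\rho_n/R$. This does not increase (2) and adds at most $\rho_n^2$ to the risk.

If $\|A_P(U-U')\|_\mu\le\Delta$ for all $P$, then (3) gives
$$\|w_U-w_{U'}\|_\mu^2\le\Delta(\|w_U\|_\mu+\|w_{U'}\|_\mu).$$
Thus $U\mapsto w_U$ is continuous, and we fix a version of $w_U(x)$ that is jointly measurable.

### B. Auxiliary Results and Technical Lemmas

Write $\psi_t=\kappa_{x_t}-\gamma\kappa_{y_t}$ and $w_t=w_{U_t}$. Let $\mathcal F_t$ contain all data and coin flips through step $t$.

**Lemma 1.** *Given $\mathcal F_{t-1}$ and $(x_t,r_t,y_t)$, we have $\mathbb E\tilde\psi_t=\psi_t$, $\ \mathbb E\|\tilde\psi_t-\psi_t\|^2\le2X^2$ and $\mathbb E\|\tilde\psi_t\|^2\le6X^2$.*

*Proof.* The error in (5) vanishes if $p=0$. Otherwise it is centered, with second moment $\|g^\perp\|^2(1-p)/p\le X^2$. The error for $y_t$ is centered given the coin for $x_t$, so the two errors are orthogonal. Finally, $\|\psi_t\|\le2X$. ∎

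Define
$$h(U)=2\langle U,T\rangle-\|U\|_1^2/R^2,\qquad F_t(U)=t\,h(U)-2\langle U,S_t\rangle-b\|U\|_2^2 .$$
Put $\Phi_t=\sup_UF_t(U)\ge0$ and $Z_m=\sum_{t\le m}\mathbb E|z_t|^2$.

**Lemma 2.** *Run Algorithm 1 for $m$ steps, with $a=n/\sigma^2$ and any $b>0$. For every $P\in\mathcal P$:*

*(i) $\ \mathbb E\Phi_m+(1/a-6X^2/b)Z_m\le m\rho_n^2$;*

*(ii) $\ |(mT-S_m)f|^2\le\|f\|^2(m/R^2+b)\Phi_m$ for all $f\in\mathcal H$.*

*Proof.* We have $\|w_t\|_\mu\le2X\|U_t\|_2\le2X\|tT-S_{t-1}\|_2/b$. By Lemma 1 and induction, all expectations below are finite.

(i) The point $U_t$ maximizes the strongly concave function $F_{t-1}+h$. Therefore
$$(F_{t-1}+h)(U)\le\Phi_{t-1}+h(U_t)-b\|U-U_t\|_2^2 .$$
Subtracting $2\langle U,z_t\otimes\tilde\psi_t\rangle$ and maximizing over $U$ gives
$$\Phi_t\le\Phi_{t-1}+h(U_t)-2\langle z_t,U_t\tilde\psi_t\rangle+|z_t|^2\|\tilde\psi_t\|^2/b. \tag{6}$$

By (2) and (3), $h(U_t)\le\rho_n^2+a\|w_t\|_\mu^2$. The weight $z_t$ depends only on $\mathcal F_{t-1}$ and $x_t$. Hence Lemma 1 and (3) give
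$$\mathbb E\big[\langle z_t,U_t\tilde\psi_t\rangle\mid\mathcal F_{t-1}\big]=a\langle w_t,A_PU_t\rangle_\mu\ge a\|w_t\|_\mu^2 .$$
Since $\mathbb E[|z_t|^2\mid\mathcal F_{t-1}]=a^2\|w_t\|_\mu^2$, taking expectations in (6) yields
$$\mathbb E\Phi_t\le\mathbb E\Phi_{t-1}+\rho_n^2-(1/a-6X^2/b)\,\mathbb E|z_t|^2 .$$
Sum over $t$ and use $\Phi_0=0$.

(ii) For $e\in\mathcal K$,
$$F_m(e\otimes f)=2\langle e,(mT-S_m)f\rangle-|e|^2\|f\|^2(m/R^2+b).$$
Maximize over $e$. ∎

**Lemma 3.** *Under Assumption 4,*
$$\omega_n^2:=\sup_{P\in\mathcal P_{\rm all}}\sup_{f\ne0}\frac{\|f\|_\infty^2}{\|f\|^2/R^2+(n/\sigma^2)\|A_Pf\|_\mu^2}\longrightarrow0 .$$

*Proof.* Let $\|f\|=1$ and $\varepsilon>0$. If $\|f\|_\infty\le\varepsilon$, the quotient is at most $R^2\varepsilon^2$.

Otherwise, changing sign if necessary, take $x_0$ with $f(x_0)=\|f\|_\infty$. The unit ball of $\mathcal H$ is uniformly equicontinuous. Hence $f\ge f(x_0)-(1-\gamma)\varepsilon/2$ on a ball around $x_0$ whose radius does not depend on $f$. On that ball,
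$$A_Pf\ge f-\gamma f(x_0)\ge(1-\gamma)\varepsilon/2 .$$
By compactness and full support, the masses of balls of this radius are bounded below. The quotient is therefore $O(1/n)$, uniformly in $f$ and $P$. ∎

### C. Proof of Theorem 1

The middle inequality is immediate. Write $V=V^\pi$.

**Upper bound.** Let $\tilde\delta_t=r_t-\langle V,\tilde\psi_t\rangle=\delta_t-\langle V,\tilde\psi_t-\psi_t\rangle$. Then
$$n(\hat\theta-TV)=\sum_tz_t\tilde\delta_t-(nT-S_n)V .$$
By (1) and Lemma 1, given $\mathcal F_{t-1}$ and $x_t$, the variable $\tilde\delta_t$ is centered with variance at most $\sigma^2(1+2\chi^2)$. So the sum is a martingale, with second moment at most
$$\sigma^2(1+2\chi^2)Z_n=n(2+4\chi^2)\,Z_n/(2a).$$
By Lemma 2(ii), the other term has second moment at most $n(1+12\chi^2)\mathbb E\Phi_n$. The triangle and Cauchy–Schwarz inequalities give
$$\mathbb E|\hat\theta-TV|^2\le\frac{3+16\chi^2}{n}\Big(\mathbb E\Phi_n+\frac{Z_n}{2a}\Big).$$
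For $b=12X^2a$, Lemma 2(i) bounds the bracket by $n\rho_n^2$.

**Lower bound.** We use the van Trees argument [24]. Fix $P\in\mathcal P$ and a finite singular value decomposition $U=\sum_i\lambda_ie_i\otimes f_i$ with $\lambda_i>0$. Set
$$c^2=(1+\chi^2)^{-1},\qquad l_i^2=c^2R^2\lambda_i/\|U\|_1 .$$
Draw independent $\vartheta_i\in[-l_i,l_i]$ with densities $l_i^{-1}\cos^2(\pi\vartheta_i/2l_i)$. Their Fisher informations are $\pi^2/l_i^2\le10/l_i^2$. The function $V=\sum_i\vartheta_if_i$ satisfies $\|V\|\le cR$.

Let $r=A_PV(x)+c\sigma\xi$, with $\xi$ an independent standard normal variable. The value function is then $V$, and
$$\mathbb E[\delta^2\mid x]\le c^2\sigma^2+c^2R^2X^2=\sigma^2,$$
so Assumption 2 holds.

Let $L_i$ be the derivative in $\vartheta_i$ of the joint log-density of the parameters and the data. Then
$$\mathbb EL_i^2\le10/l_i^2+a\|A_Pf_i\|_\mu^2/c^2 .$$
For any estimator with finite Bayes risk, integration by parts gives $\mathbb E[\langle\hat\theta-TV,e_i\rangle L_i]=\langle Tf_i,e_i\rangle$. Multiply by $\lambda_i$, sum, and apply Cauchy–Schwarz:
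$$\langle U,T\rangle^2\le\mathbb E|\hat\theta-TV|^2\sum_i\lambda_i^2\,\mathbb EL_i^2\le\mathbb E|\hat\theta-TV|^2\cdot\frac{10}{c^2}\Big(\frac{\|U\|_1^2}{R^2}+a\|A_PU\|_\mu^2\Big).$$
This bounds $\mathcal E_n(\{P\})$ from below. Take the supremum over $U$ and $P$. ∎

### D. Proof of Theorem 2

**Upper bound.** Fix $\eta\in(0,1/10)$. We first change the norm of $\mathcal H$ so that its kernel becomes small.

Choose $\tau\in(0,1]$ with $12\tau^2X^2R^2\le\eta^4\sigma^2$. By compactness, there are finitely many states $v_j$ such that the projector $\Pi$ onto $\operatorname{span}\{\kappa_{v_j}\}$ satisfies $\|(I-\Pi)\kappa_x\|\le\tau X$ for all $x$. Define
$$\|f\|_*^2=\tau^{-2}\|\Pi f\|^2+\|(I-\Pi)f\|^2 .$$
The corresponding kernel has diagonal $\tau^2\|\Pi\kappa_x\|^2+\|(I-\Pi)\kappa_x\|^2\le X_*^2:=2\tau^2X^2$. Thus
$$6X_*^2R^2\le\eta^4\sigma^2. \tag{7}$$

For a function $U=\sum_if_i(\cdot)e_i$, neither $A_PU$ nor $\langle U,T\rangle=\sum_i\langle e_i,Tf_i\rangle$ depends on the norm of $\mathcal H$. The nuclear norm is the infimum of $\sum_i|e_i|\|f_i\|$ over such representations. Since $\|\cdot\|_*\ge\|\cdot\|$, the new modulus is at most $\rho_n$.

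Split the sample into two blocks of size $m=\lceil\eta n\rceil$ and a third of size $N$. For large $n$ we have $N\ge(1-3\eta)n$.

*First block.* Apply Theorem 1, in the original norm and with $\mathcal P_{\rm all}$, to each target $V(v_j)$. Each mean squared error is at most $(3+16\chi^2)\omega_m^2$. Since $\Pi V$ is a fixed linear function of these values, Lemma 3 provides $\hat V\in\operatorname{ran}\Pi$ with $\mathbb E\|\hat V-\Pi V\|^2\to0$. The remainder $f=V-\hat V$ satisfies
$$\|f\|_*^2\le R^2\Lambda,\qquad\Lambda:=1+\|\hat V-\Pi V\|^2/(\tau R)^2 ,$$
and $\mathbb E\Lambda\to1$ uniformly over all admissible processes. From now on we condition on this block.

*Second block.* Run Algorithm 1 for $m$ steps in the new norm, with kernel bound $X_*$, $a=n/\sigma^2$ and $b=6X_*^2a/\eta$. Put
$$\bar w=\frac am\sum_{t\le m}w_t,\qquad\phi=\frac{\mathbb E\Phi_m}m,\qquad\zeta=\frac{Z_m}{am}.$$
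Lemma 2(i) and Jensen's inequality give
$$\phi+(1-\eta)\zeta\le\rho_n^2,\qquad\mathbb E\|\bar w\|_\mu^2\le a\zeta. \tag{8}$$

*Third block.* Return
$$\hat\theta=T\hat V+\frac1N\sum_i\bar w(x_i)r_i',\qquad r_i'=r_i+\gamma\hat V(y_i)-\hat V(x_i)=\delta_i+f(x_i)-\gamma f(y_i).$$
Given the first two blocks, the negative of its bias is
$$Tf-\int\bar w\,A_Pf\,d\mu=\frac{(mT-S_m)f}m+\frac1m\sum_{t\le m}\Big(z_t\langle\tilde\psi_t,f\rangle_*-a\int w_t\,A_Pf\,d\mu\Big).$$
By Lemma 2(ii) and (7), the first term has mean square at most
$$\Lambda(1+bR^2/m)\phi\le\Lambda(1+\eta^2)\phi .$$
The second is a martingale. By Lemma 1 and (7), its mean square is at most
$$6X_*^2R^2\Lambda Z_m/m^2\le\Lambda\eta^3\zeta .$$
The expected squared bias is therefore at most
$$\Lambda\big[(1+\eta)(1+\eta^2)\phi+(1+1/\eta)\eta^3\zeta\big].$$

Next, (7) gives $|f(x)-\gamma f(y)|\le\eta^2\sigma\sqrt\Lambda$, so $\mathbb E[r'^2\mid x]\le\Lambda(1+\eta^2)^2\sigma^2$. By (8), the expected conditional variance is at most
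$$\Lambda(1+\eta^2)^2\zeta/(1-3\eta).$$
Add the two bounds, use (8), and average over the first block. The risk is at most $(1+C\eta)\,\mathbb E\Lambda\,\rho_n^2$ for an absolute constant $C$. The prefactor is bounded independently of $\mathcal P$ and $T$. Let $n\to\infty$ and then $\eta\to0$.

**Lower bound.** We use the bounded normal mean theorem [25]: for one observation from $N(\vartheta,1/I)$, some prior on $[-1,1]$ has Bayes squared-error risk at least $\frac45(1+I)^{-1}$.

Fix $B\ge1$ and $\eta>0$. Take $P\in\mathcal P$ and $f$ with $\|f\|=R$, and put $J=a\|A_Pf\|_\mu^2$. The quotient in (2) is $q=(Tf)^2/(1+J)$. If $J>B$, multiply $f$ by $\sqrt{B/J}$ and redefine $J$ accordingly. In either case we now have
$$\|f\|\le R,\qquad J\le B,\qquad\frac{(Tf)^2}{1+J}\ge\frac B{1+B}\,q,\qquad\|f\|_\infty^2\le u_n:=(1+B)\omega_n^2 .$$
By Lemma 3, $u_n\to0$.

For $|\vartheta|\le1$ and large $n$, let $r=\vartheta A_Pf(x)+\sqrt{\sigma^2-u_n}\,\xi$, with $\xi$ standard normal. The value function is $\vartheta f$, and Assumption 2 holds. Given all states, the experiment is equivalent to one observation from $N(\vartheta,1/I)$, where
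$$I=\sum_t\frac{A_Pf(x_t)^2}{\sigma^2-u_n}.$$
Uniformly in $P$ and $f$, we have $\mathbb EI=J+o(1)$ and $\operatorname{Var}I\le4u_n\mathbb EI/(\sigma^2-u_n)=o(1)$. Hence $I\le J+\eta$ with probability $1-o(1)$.

Use the prior for precision $J+\eta$. Lowering the precision cannot lower the Bayes risk, so
$$\mathcal E_n(\{P\})\ge(1-o(1))\,\frac45\,\frac{(Tf)^2}{1+J+\eta}\ge(1-o(1))\,\frac45\,\frac{B\,q}{(1+B)(1+\eta)} .$$
Take the supremum over $P$ and $f$. Then let $n\to\infty$, $B\to\infty$ and $\eta\to0$. ∎

### E. Proofs of Proposition 1 and Corollary 1

**Proposition 1.** The construction hides random signs in a large state space, as in [5], [6].

Let $\mathcal X=[0,1]\cup\{-2,2\}$, with $\mu$ uniform on $[0,1]$. Let $g=0$ on $[0,1]$ and $g(\pm2)=\pm1$. Take $\kappa(x,x')=g(x)g(x')$, $X=R=1$, $\sigma=2$, $\gamma=1/2$ and $T(\vartheta g)=\vartheta$.

For each measurable $\beta:[0,1]\to\{\pm1\}$, let $P_\beta$ fix the states $\pm2$. From $x\in[0,1]$ it moves to $2u$, for $u=\pm1$, with probability $\frac12(1+u\beta(x)/2)$. Let $\mathcal P$ be the set of these laws. Since $\|A_{P_\beta}g\|_\mu^2=1/16$, Theorem 1 applied to each singleton gives $\mathcal E_n^\circ\le7/(1+n/64)\le448/n$.

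For $\vartheta=\pm1$ and $x\in[0,1]$, give $(u,r)\in\{\pm1\}^2$ the joint probabilities
$$\tfrac14\big(1+\beta(x)(u/2-\vartheta r/4)\big).$$
At the absorbing states use the reward $\vartheta g/2$. Then $\bar r=\vartheta A_{P_\beta}g$, so $V^\pi=\vartheta g$, and $|\delta|\le2$.

Choose $\beta$ to be an independent uniform sign on each of $J$ equal intervals. With probability at least $1-n^2/J$, no interval is sampled twice. On that event the data have the same law for both values of $\vartheta$. Hence $\mathcal E_n\ge1-n^2/J$ for every $J$. The estimator $0$ has risk at most one. ∎

**Corollary 1.** Condition on the data and fix a subset $Q$ of the $2n$ indices. The probability that exactly $Q$ is retained is at most the product of its acceptance probabilities. These are successive squared Gram–Schmidt residuals divided by $X^2$, so their product is $\det(K_Q/X^2)$. Therefore
$$\mathbb E\,2^{M_n}\le\sum_Q2^{|Q|}\det(K_Q/X^2)=\det(I+2K/X^2). \tag{9}$$
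Apply Markov's inequality. ∎

### F. Proof of Corollary 2

By Theorem 1 it suffices to bound $\rho_n$. Below, $c$ and $C$ depend only on $s$ and $d$.

**Two reductions.** First, $\rho_n\le\omega_n$ for both targets. This is clear for the integral. For the inclusion into $L^2(\nu)$, take $U=\sum_ie_i\otimes f_i$ and put $U^v=\sum_ie_i(v)f_i$. Then
$$\langle U,T\rangle=\int U^v(v)\,d\nu,\qquad\|U\|_1^2\ge\int\|U^v\|^2d\nu,\qquad\|A_PU\|_\mu^2=\int\|A_PU^v\|_\mu^2\,d\nu .$$
The claim follows from the first form of (2).

Second, suppose $f\ge c>0$ and $\max f=1$. Taking $U=f$ or $U=\mathbf 1\otimes f$ in (2), and using (3) and (4), gives
$$\rho_n^{-2}\le C\big(\|f\|^2+nH^{-2}\mu\{f>\gamma\}\big). \tag{10}$$

**Sobolev upper bound.** The norm is $\|f\|^2=\sum_{j\in\mathbb Z^d}(1+|j|^2)^{s+d/2}|\hat f_j|^2$. Put $q=\min(s,2)$ and $n'=nH^{-2-d/q}$. Let $f(x_0)=\|f\|_\infty=1$ and $N=\|f\|\ge1/X$. We claim that
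$$1-f(x_0+u)\le2f(x_0)-f(x_0+u)-f(x_0-u)\le C(N^{1/s}|u|)^q. \tag{11}$$
The first inequality holds because $x_0$ is a maximizer. For $s<2$, Cauchy–Schwarz bounds the second difference by
$$CN\Big(\sum_j\min(1,|j||u|)^4(1+|j|^2)^{-s-d/2}\Big)^{1/2}\le CN|u|^s .$$
For $s>2$, split $f$ by a de la Vallée Poussin cutoff at frequency $J\asymp N^{1/s}$. Bernstein's inequality for the low frequencies and Cauchy–Schwarz for the others give
$$\|D^2f\|_\infty\le C(J^2+NJ^{2-s})\le CN^{2/s}.$$
This proves (11).

Consequently $A_Pf\ge1/(2H)$ on a ball of radius $cH^{-1/q}N^{-1/s}$, and
$$\omega_n^{-2}\ge\inf_{N\ge1/X}\big(N^2+cn'N^{-d/s}\big)\ge c\max\{1,n'^{\,2s/(2s+d)}\}.$$

**Sobolev lower bound.** Fix a smooth $\varphi$ supported in $\{|u|\le1/2\}$, with $\varphi(0)=1$ and $0\le\varphi(u)\le(1-|u|^2)_+$. For $\varepsilon\le1$ we have $\|\varphi(\cdot/\varepsilon)\|^2\le C\varepsilon^{-2s}$.

If $s<2$, use $f=\gamma+H^{-1}\varphi(\cdot/\varepsilon)$ in (10), with $\varepsilon=n^{-1/(2s+d)}$. This gives
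$$\rho_n^{-2}\le C\big(1+H^{-2}n^{2s/(2s+d)}\big)=C\big(1+n'^{\,2s/(2s+d)}\big).$$

If $s>2$, use $f=\frac14+\frac34\varphi(\cdot/\varepsilon)$. Then $\mu\{f>\gamma\}\le C(\varepsilon/\sqrt H)^d$, so $\rho_n^{-2}\le C(\varepsilon^{-2s}+n'\varepsilon^d)$. Take $\varepsilon=\min\{1,n'^{\,-1/(2s+d)}\}$.

**Gaussian upper bound.** Let $\max f=\|f\|_\infty=1$. If $\|f\|^2\ge n$, the quotient defining $\omega_n^2$ is at most $1/n$.

Otherwise extend $f$ to $\mathbb R^d$ with the same norm. By the Fourier representation of the kernel, its $j$th derivatives along unit vectors are bounded by $\sqrt{n2^jj!}$. Its Taylor polynomial of degree $\lceil C\log n\rceil$ is therefore within distance one of $f$ in $C^1([0,1]^d)$. Markov's polynomial inequality in each coordinate gives $|\nabla f|\le C\log^2n$ on the cube.

Hence $A_Pf\ge1/(2H)$ on a set of mass at least $c(H\log^2n)^{-d}$. It follows that $\omega_n^2\le CH^{2+d}(\log n)^{2d}/n$.

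**Gaussian lower bound.** Take $f(x)=\exp(-\sum_ix_i-|x|^2/2)$. This is $e^{d/2}$ times the kernel section at $(-1,\dots,-1)$, restricted to the cube, so $\|f\|\le e^{d/2}$. Also $\max f=1$ and $f\ge e^{-3d/2}$. Since $f>\gamma$ forces $\sum_ix_i<2/H$, (10) gives $\rho_n^{-2}\le C(1+nH^{-2-d})$.

**Dictionary sizes.** By (9) and Jensen's inequality, $\mathbb EM_n$ is at most the largest possible value of $\log_2\det(I+2K/X^2)$. For the Gaussian kernel on a cube, this is $O(\log^{d+1}n)$ by [26, Theorem 5].

For the Sobolev kernel, split the Fourier series at frequency $J$. The low-frequency part of $K$ has rank $O(J^d)$, and the remainder has trace $O(nJ^{-2s})$. The log-determinant is therefore $O(J^d\log n+nJ^{-2s})$. Take $J=n^{1/(2s+d)}$. ∎
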